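# Short Proofs for Entangled Single-Sample Gaussians in the Subset-of-Signals Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the subset-of-signals model, one observes $n$ independent Gaussians with a common mean and unknown variances, at least $m$ of which are at most 1. Liang and Yuan (2020) proved lower bounds of order $(n/m^4)^{1/2}$ and $(n/m^4)^{1/6}$ for estimating the mean, in two ranges of $m$. We give a one-page proof of both bounds, valid for all $1\le m\le n$ and with explicit constants. The idea is to randomize the variances so that the density of the data is the *square* of a sum of Gaussians. Every instance then has at least $m$ signals, and the Hellinger affinity between two shifts is given exactly by the formula for convolving Gaussians. We also give a short proof of their other theorem, that iterative truncation has error $O(\sqrt{n\ln n}/m)$.

## 1. Introduction

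This note concerns mean estimation from entangled single-sample Gaussians: each of $n$ normal distributions supplies one observation, and the distributions share a mean but have their own unknown variances. Liang and Yuan (2020) introduced the subset-of-signals model as a benchmark for this problem. Its only assumption is that $m$ of the observations, the signals, have variance at most 1.

They proved an upper bound for an iterative truncation algorithm and a lower bound for all estimators. The lower bound is the central result, since Compton and Valiant (2024) showed it to be tight up to logarithmic factors. It also has by far the longer proof.

The earlier arguments draw each variance independently from two values, which creates two tasks. One must estimate a divergence between mixtures, for which there is no convenient closed form. One must also deal with the chance of drawing too few signals. We choose a different distribution on the variances, for which neither task arises. We reprove the upper bound as well, so that both theorems are covered.

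### 1.1 Main Results

**Problem Setup.** The samples $x_i\sim\mathcal N(\mu^\star,\sigma_i^2)$, $1\le i\le n$, are independent. An *instance* consists of $\mu^\star\in\mathbb R$ and $\sigma_1,\dots,\sigma_n>0$. We write $\sigma_{(m)}$ for the $m$-th smallest $\sigma_i$, so the model requires $\sigma_{(m)}\le1$. The error of an estimator $\hat\mu$ is $|\hat\mu-\mu^\star|$.

**Upper bound.** The first result is Theorem 1 of Liang and Yuan with explicit constants. Their algorithm is recalled in Section 3.

**Theorem 1.** *Let $n\ge3$, $m\ge48\sqrt{n\ln n}$ and $\sigma_{(m)}\le1$. With probability at least $1-1/n$, Algorithm 1 has error at most $48\sqrt{n\ln n}/m$.*

**Lower bound.** The second result contains both parts of their Theorem 2.

**Theorem 2.** *For all integers $1\le m\le n$, there is a distribution on finitely many instances, each with $\sigma_{(m)}\le1$, under which every estimator satisfies*
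$$
\mathbb E|\hat\mu-\mu^\star|\ \ge\ \max\left\{\frac1{256}\Big(\frac n{m^4}\Big)^{1/2},\ \frac1{16}\Big(\frac n{m^4}\Big)^{1/6}\right\}.
$$

Liang and Yuan obtain the first rate for $\ln n\lesssim m\lesssim n^{1/4}$, and the second for $n^{1/4}\lesssim m\lesssim n^{1-\epsilon}$ with any fixed $\epsilon>0$.

Beyond basic facts about Gaussians, our proofs use only Hoeffding's inequality for Theorem 1 and the Cauchy–Schwarz inequality for Theorem 2.

## 2. Related Work

**Entangled distributions.** Chierichetti et al. (2014) initiated the study of this problem. The plan of hiding the signals among samples with a large standard deviation $\sigma$, and shifting the mean by about $\sigma/\sqrt n$, comes from their lower bound. Liang and Yuan (2020) found the choice of $\sigma$ that gives the exponent $1/6$. We keep this plan and, up to constants, their parameters. Their analysis uses a Taylor expansion of the log-likelihood ratio, three moment computations, the Berry–Esseen theorem and a Chernoff bound, and it treats the two ranges of $m$ separately. For other estimators, see Pensia et al. (2019), Devroye et al. (2020) and Compton and Valiant (2024).

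**Hellinger lower bounds.** Reducing estimation to the affinity between two distributions is the method of Le Cam (1973). Two recent uses of it are the closest work to ours. Han et al. (2026, Lemma 1.1 and Appendix C) bound the Hellinger modulus of continuity of normal scale mixtures, and show that a two-variance mixture attains both rates. Compton and Schramm (2026, Theorem B.1) prove a subset-of-signals lower bound for the more general problem of linear regression. The one-dimensional part of their proof estimates the Hellinger distance between translates of a two-variance mixture, derives a piecewise bound on the modulus, and returns to the model through independently drawn variance labels.

Thus neither the use of Hellinger distance nor the wider range of $m$ is claimed as new here. Our contribution is the hard distribution. It replaces the estimation of the Hellinger integral by an identity, and it needs no tail bound or conditioning on the number of signals.

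**Squared densities.** Squares of sums of Gaussians are known in density modelling, where they are valued for their closed-form products and integrals; see Rudi and Ciliberto (2021). We are not aware of an earlier use of them for this lower bound.

**Robust mean estimation.** At a fixed width, iterative truncation is a classical iteration for the location estimator of Huber (1964). We analyze it through the empirical distribution function, as is customary for medians. This replaces the Gaussian bias computation of Liang and Yuan.

## 3. Upper Bound

Let $\phi(x;[a,b])$ be the point of $[a,b]$ nearest to $x$, and put
$$
U_\delta(\mu)=\frac1n\sum_{i=1}^n\phi\big(x_i;[\mu-\delta,\mu+\delta]\big).
$$

> **Algorithm 1** (Liang and Yuan, 2020).
>
> *Input:* the samples, $m$, a starting point $\mu_0$, and $B\ge\max\{1,\,2|\mu_0-\mu^\star|\}$.
>
> 1. Set $K=\lfloor\log_2B\rfloor$, $T=\lceil64n\ln n/m\rceil$ and $\mu\leftarrow\mu_0$.
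> 2. For each stage $k=0,\dots,K$, set $\delta=B/2^k$ and apply $\mu\leftarrow U_\delta(\mu)$ a total of $T+1$ times.
> 3. Return $\hat\mu=\mu$.

The condition $B\ge1$ says that there is at least one stage.

**Theorem 1 (restated).** *Let $n\ge3$, $m\ge48\sqrt{n\ln n}$ and $\sigma_{(m)}\le1$. With probability at least $1-1/n$, Algorithm 1 has error at most $48\sqrt{n\ln n}/m$.*

**Remark.** The original hypothesis is written $m=\Omega(\sqrt{n\ln n})$. There too the constant must be sufficiently large, because the proof needs each stage to end with error at most $\delta/4$.

**Remark.** Our proof uses a single good event, which does not involve $\mu_0$ or $B$. These inputs may therefore depend on the data, and the number of stages is unrestricted.

### 3.1 Proof of Theorem 1

By translation, assume $\mu^\star=0$. With $\Phi$ the standard normal distribution function, define
$$
G_n(u)=\frac1n\sum_{i=1}^n\mathbb 1\{x_i\le u\}-\frac12,\qquad
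G(u)=\mathbb E\,G_n(u)=\frac1n\sum_{i=1}^n\Big(\Phi(u/\sigma_i)-\frac12\Big).
$$
The function $G$ is odd, continuous and increasing, with $|G|\le1/2$. Since $\Phi(1)-1/2>1/3$, we have $G(1)\ge a:=m/(3n)$.

The first lemma is the usual uniform bound for an empirical distribution function. Appendix A gives its short proof.

**Lemma 3.** *With probability at least $1-1/n$, $\ \sup_u|G_n(u)-G(u)|\le\eta:=2\sqrt{\ln n/n}$.*

**Lemma 4.** *On the event of Lemma 3, for all $\delta\ge1$ and $|\mu|\le\delta$,*
$$
|U_\delta(\mu)|\le(1-a)|\mu|+2\eta\delta .
$$

*Proof.* Averaging the identity $\phi(x;[\mu-\delta,\mu+\delta])=\mu-\int_{\mu-\delta}^{\mu+\delta}(\mathbb 1\{x\le u\}-\frac12)\,du$ over the samples gives
$$
U_\delta(\mu)=\mu-\int_{\mu-\delta}^{\mu+\delta}G_n .
$$
Replacing $G_n$ by $G$ changes the right side by at most $2\eta\delta$. The resulting expression is odd in $\mu$, so it suffices to bound it for $0\le\mu\le\delta$. Since $G$ is odd,
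$$
\int_{\mu-\delta}^{\mu+\delta}G=\int_{\delta-\mu}^{\delta+\mu}G\ \in\ [a\mu,\ \mu].
$$
The inclusion holds because $0\le G\le1/2$ on $[\delta-\mu,\delta+\mu]$ and $G\ge a$ on $[\delta,\delta+\mu]$. Hence the expression lies in $[0,(1-a)\mu]$. ∎

Now work on this event, and let $\rho=2\eta/a=12\sqrt{n\ln n}/m\le1/4$. Every stage has $\delta\ge1$. Suppose a stage starts with $|\mu|\le\delta$, as the first one does. By Lemma 4 and induction, after $t$ steps of that stage,
$$
|\mu|\le\big(\rho+(1-\rho)(1-a)^t\big)\,\delta\le\delta .
$$
Since $(1-a)^{T+1}\le e^{-aT}\le n^{-21}\le\rho$, the stage ends with $|\mu|\le2\rho\delta\le\delta/2$. This is the starting condition for the next stage. The last stage has $\delta<2$, so $|\hat\mu|\le4\rho=48\sqrt{n\ln n}/m$. ∎

## 4. Lower Bound

**Theorem 2 (restated).** *For all integers $1\le m\le n$, there is a distribution on finitely many instances, each with $\sigma_{(m)}\le1$, under which every estimator satisfies*
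$$
\mathbb E|\hat\mu-\mu^\star|\ \ge\ \max\left\{\frac1{256}\Big(\frac n{m^4}\Big)^{1/2},\ \frac1{16}\Big(\frac n{m^4}\Big)^{1/6}\right\}.
$$

**Remark.** The construction exploits a difference between multiplying and convolving two Gaussian densities. In the product, precisions add, so a coordinate is narrow if it is narrow in *either* factor. In the convolution, variances add, so a coordinate is narrow only if it is narrow in *both*. For a squared sum of Gaussians, the products determine the instances, while the convolutions determine how visible a shift is. So every instance can contain a signal even though most terms of the affinity are insensitive to it.

### 4.1 Proof of Theorem 2

For a probability density $f$ on $\mathbb R^k$ and $L>0$, define the affinity
$$
A_L(f)=\int\sqrt{f(x)\,f(x-L\mathbf 1)}\,dx\ \in[0,1],\qquad \mathbf 1=(1,\dots,1).
$$
We first place a signal in a block of $k$ samples, and then take $m$ independent blocks.

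**Lemma 5.** *Let $k\ge1$ be an integer and $\sigma\ge1$. There is a finite mixture $f_k$ of centered Gaussian densities on $\mathbb R^k$, each with diagonal covariance and at least one variance at most 1, such that for all $L>0$,*
$$
1-A_L(f_k)\ \le\ \frac{kL^2}{2\sigma^2}+\frac\sigma k\min\Big\{1,\frac{L^2}4\Big\}.
$$

*Proof.* Let $\Sigma_i$ be the $k\times k$ diagonal matrix with 1 in position $i$ and $\sigma^2$ in the other diagonal positions. Let $g_i$ be the density of $\mathcal N(0,\Sigma_i)$, and set
$$
f_k=\frac1W\,(g_1+\dots+g_k)^2=\frac1W\sum_{i,j}g_ig_j,
$$
where $W$ makes the integral 1. Each $g_ig_j$ is a positive multiple of the centered Gaussian density with inverse covariance $\Sigma_i^{-1}+\Sigma_j^{-1}$. This matrix is diagonal and its $i$-th entry is at least 1, so $f_k$ is a mixture of the required kind.

The function $g_j$ is even, and $g_i*g_j$ is the density of $\mathcal N(0,\Sigma_i+\Sigma_j)$. Therefore
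$$
A_L(f_k)=\frac1W\sum_{i,j}(g_i*g_j)(L\mathbf 1)=\sum_{i,j}\frac{w_{ij}}W\,e^{-L^2\tau_{ij}/2},\tag{1}
$$
where
$$
w_{ij}=\det\big(2\pi(\Sigma_i+\Sigma_j)\big)^{-1/2},\qquad \tau_{ij}=\operatorname{tr}\big((\Sigma_i+\Sigma_j)^{-1}\big).
$$
The same computation at $L=0$ gives $W=\sum_{i,j}w_{ij}$, so (1) is a weighted average.

Every diagonal entry of $\Sigma_i+\Sigma_j$ is at least $\sigma^2$, except possibly for one entry equal to 2 when $i=j$. Thus $\tau_{ij}\le k/\sigma^2+\frac12\mathbb 1\{i=j\}$. Using $1-e^{-u-v}\le u+\min\{1,v\}$ for $u,v\ge0$, we get
$$
1-e^{-L^2\tau_{ij}/2}\le\frac{kL^2}{2\sigma^2}+\mathbb 1\{i=j\}\min\Big\{1,\frac{L^2}4\Big\}.\tag{2}
$$

For $j\ne i$, the matrices $2\Sigma_i$ and $\Sigma_i+\Sigma_j$ agree outside positions $i$ and $j$, so
$$
\frac{w_{ij}}{w_{ii}}=\sqrt{\frac{2\cdot2\sigma^2}{(1+\sigma^2)^2}}=\frac{2\sigma}{1+\sigma^2}\ge\frac1\sigma .
$$
The bound $w_{ij}\ge w_{ii}/\sigma$ also holds for $j=i$. Summing gives $W\ge(k/\sigma)\sum_iw_{ii}$, so the terms with $i=j$ have total weight at most $\sigma/k$ in (1). Averaging (2) with the weights $w_{ij}/W$ proves the lemma. ∎

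To prove the theorem, set
$$
r=\frac{\sqrt n}{m^2},\qquad L=\max\Big\{\frac r{32},\ \frac{r^{1/3}}2\Big\},\qquad\sigma=2\sqrt n\,L .
$$
Then $\min\{4L,L^3\}\le r/8$, and $\sigma\ge\sqrt n\,r^{1/3}=(n/m)^{2/3}\ge1$.

Split the $n$ coordinates into $m$ blocks with sizes $k_1,\dots,k_m\ge\lfloor n/m\rfloor\ge n/(2m)$, and let $f=f_{k_1}\otimes\dots\otimes f_{k_m}$. This is a finite mixture of centered Gaussians with diagonal covariances, each having a variance at most 1 in every block. Draw $(\sigma_1^2,\dots,\sigma_n^2)$ according to the mixture weights, and independently draw $\mu^\star$ uniformly from $\{0,L\}$. Every resulting instance has $\sigma_{(m)}\le1$. The data have density $p(x)=f(x)$ given $\mu^\star=0$, and $q(x)=f(x-L\mathbf 1)$ given $\mu^\star=L$.

Affinities multiply over blocks and lie in $[0,1]$, so Lemma 5 gives
$$
\begin{aligned}
1-A_L(f)\le\sum_{b=1}^m\big(1-A_L(f_{k_b})\big)
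&\le\frac{nL^2}{2\sigma^2}+\frac{2m^2\sigma}{n}\min\Big\{1,\frac{L^2}4\Big\}\\
&=\frac18+\frac{\min\{4L,L^3\}}r\ \le\ \frac14 .
\end{aligned}
$$

We finish with Le Cam's two-point argument. By Cauchy–Schwarz,
$$
\frac9{16}\le\Big(\int\sqrt{pq}\Big)^2\le\int\min\{p,q\}\int\max\{p,q\}\le2\int\min\{p,q\}.
$$
Any estimator satisfies $|\hat\mu|+|\hat\mu-L|\ge L$ pointwise. Hence
$$
\mathbb E|\hat\mu-\mu^\star|=\frac12\int\big(|\hat\mu|\,p+|\hat\mu-L|\,q\big)\ge\frac L2\int\min\{p,q\}\ge\frac{9L}{64}\ge\max\Big\{\frac r{256},\ \frac{r^{1/3}}{16}\Big\}.
$$
For a randomized estimator, condition on its internal randomness first. Since $r=(n/m^4)^{1/2}$, this is the stated bound. ∎

## 5. Conclusion

Both theorems of Liang and Yuan have short elementary proofs. The upper bound follows from writing a truncation step as an integral of the empirical distribution function. The lower bound follows from taking the square root of the data density to be a sum of Gaussians. Its two rates, and the transition between them at $m\asymp n^{1/4}$, come from the two branches of $\min\{1,L^2/4\}$ in Lemma 5.

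## Appendix A. Proof of Lemma 3

Hoeffding's inequality (Hoeffding, 1963) states that an average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $s$ with probability at most $2e^{-2ns^2}$.

Take $s=\sqrt{3\ln n/(2n)}$, and choose $u_1<\dots<u_{n-1}$ with $G(u_j)=j/n-1/2$. With probability at least $1-2(n-1)/n^3\ge1-1/n$, we have $|G_n-G|\le s$ at all of these points. The two functions also agree at $u_0=-\infty$ and $u_n=+\infty$.

Both functions are nondecreasing, and $G$ increases by $1/n$ between consecutive points. Hence $\sup_u|G_n(u)-G(u)|\le s+1/n$, which is at most $2\sqrt{\ln n/n}$ for $n\ge3$. ∎
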